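# Capacity polyhedra for survivable cuts with several commodities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the integer capacity vectors on a cut for which each of $K$ commodities can reserve enough capacity to meet its own demand and, after any single failure, its own survivability level. We characterize these vectors. For integral data we describe their convex hull, whose facets have at most two distinct nonzero coefficients. For rational data we give a polynomial-time algorithm for minimizing capacity costs and a compact extended formulation, and we show that the largest possible number of distinct coefficients in a facet is $2^{\Theta(K)}$.

## 1 Introduction.

Cutting-plane methods for capacitated network design draw much of their strength from subsystems attached to a single cut. Let $E=\{1,\dots,n\}$, $n\ge2$, be the elements of a cut, and write $x(S)=\sum_{i\in S}x_i$. If a demand $D$ must cross the cut, and $L$ units must survive the failure of any one element, the integer capacities satisfy $x(E)\ge D$ and $x(E-i)\ge L$ for all $i$. Bienstock and Muratore [2] found the convex hull $P_n(L,D)$ of these vectors. Each of its facets has at most two distinct nonzero coefficients. Magnanti and Wang [7] independently described a version in which $L$ depends on the failed element. See [4] for resilient reservations between one pair of nodes, and [3], [13] for valid inequalities on entire networks.

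This model aggregates the commodities. A finer model, also introduced in [2], lets commodity $k$ reserve its own capacity $f^k_i$ on element $i$. Given positive rationals $L^k,D^k$ for $1\le k\le K$, its constraints are

$$f^k(E-i)\ \ge\ L^k\quad\forall i,k,\tag{1}$$

$$f^k(E)\ \ge\ D^k\quad\forall k,\tag{2}$$

$$\sum_k f_i^k\ \le\ x_i\quad\forall i,\qquad f\ge0,\tag{3}$$

with $x\in\mathbb Z^n_+$. Let $X$ be the set of such $x$ for which a suitable $f$ exists, and let $C=\operatorname{conv}(X)$.

It is observed in [2] that $C$ coincides with the aggregated polyhedron in some special cases. That paper also reports a polynomial-time algorithm of Muratore [9] for minimizing $x(E)$, and then turns to relaxations. (We know [9] only through this account.) We are not aware of a description of $X$, or of an algorithm for general capacity costs.

In this paper we ask what $C$ is, and how much of the two-coefficient structure remains when the commodities are kept apart. The answer depends on whether the data are multiples of the unit of capacity.

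- In Section 2 we eliminate $f$. This takes one inequality for each subset of $E$, together with the total demand inequality.
- In Section 3 we describe $C$ when all $L^k$ and $D^k$ are integers. Two coefficients suffice for every $K$.
- In Section 4 we allow rational data. We optimize over $C$ in polynomial time and give an extended formulation whose number of variables and constraints is polynomial in $n$ and independent of $K$.
- In Section 5 we show that, for rational data, two commodities can already produce three coefficients. With $K$ commodities a facet can have $2^{K-2}$ distinct coefficients, and it never has more than $2^{2K-1}$ distinct nonzero ones.

Several of our tools are standard. We use majorization to convexify a symmetric set (see [11], and [6] for a general treatment), mixed-integer rounding [10], and the passage from a dynamic program to an extended formulation [8]. The upper bound in Section 5 adapts the parity argument of Doignon, Bell and Scarf [5], [1], [12]. The lower bound builds a parabola from one absolute value per binary digit, in the spirit of the sawtooth approximation in [14].

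## 2 The projection.

Since (1) implies $f^k(E)\ge L^k$, we may assume $D^k\ge L^k$. Write $L=\sum_kL^k$, $D=\sum_kD^k$, $a^+=\max\{a,0\}$, and

$$R(j)\ =\ \sum_k\max\{\,jL^k,\ (j-1)D^k\,\},\qquad 0\le j\le n.$$

The sequence $R$ is convex, with $R(0)=0$ and $R(1)=L$.

**Theorem 2.1** *Let $x\in\mathbb R^n_+$. There is an $f$ satisfying (1)–(3) if and only if $x(E)\ge D$ and*

$$\sum_{i\in S}x(E-i)\ \ge\ R(|S|)\qquad\forall S\subseteq E.\tag{4}$$

*Proof.* Let $|S|=j\ge1$. The sum $\sum_{i\in S}f^k(E-i)$ is at least $jL^k$, and it is also at least $(j-1)f^k(E)\ge(j-1)D^k$. Adding over $k$ gives (4). The condition $x(E)\ge D$ is clearly necessary.

Conversely, let $T=x(E)\ge D$. By continuity there is a $\lambda\ge1$ such that the numbers $T^k=\max\{D^k,\lambda L^k\}$ add up to $T$. Form a network with an arc of capacity $x_i$ from the source to each element $i$, an arc of capacity $T^k-L^k$ from each element to each commodity $k$, and an arc of capacity $T^k$ from $k$ to the sink. A flow of value $T$ gives $f^k(E)=T^k$ and $f^k_i\le T^k-L^k$, and hence (1)–(3).

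Consider the cuts whose source side contains exactly the elements of $S$, where $|S|=j$. The cheapest one has capacity

$$x(E\setminus S)+\sum_k\min\{j(T^k-L^k),T^k\}\ =\ x(E\setminus S)+jT-\sum_k\max\{jL^k,(j-1)T^k\}.$$

If $(j-1)\lambda\le j$, the last sum equals $R(j)$. By (4), $jT-R(j)\ge x(S)$, so the capacity is at least $T$. If $(j-1)\lambda>j$, the last sum equals $(j-1)T$, and the conclusion is the same. ■

Thus $C$ is the integer hull of a rational polyhedron. It is full-dimensional, has recession cone $\mathbb R^n_+$, and is invariant under permutations of the coordinates. Commodities with the same ratio $D^k/L^k$ can be merged without changing $R$, so in what follows $K$ may be read as the number of distinct ratios.

Given $x$, let $y_i=x(E-i)$ be the capacity that survives the failure of $i$. Let $Y_x(j)$ be the sum of the $j$ smallest $y_i$, and let $Z_x(j)$ be the sum of the $n-j$ smallest $x_i$. Both sequences are convex, and

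$$Z_x(j)\ =\ Y_x(j)-(j-1)\,x(E).$$

The inequalities (4) say that $Y_x\ge R$.

A *majorant* will be a convex sequence of integers $Y(0),\dots,Y(n)$ with $Y(0)=0$ and $Y\ge R$. An integer $T$ is *admissible* for $Y$ if $T\ge D$ and $(n-1)T\ge Y(n)$.

**Lemma 2.2** *If $x\in X$, then $Y_x$ is a majorant and $x(E)$ is admissible for it. Conversely, given a majorant $Y$ and an admissible $T$, there is a nonincreasing vector $x=x(Y,T)\in X$ with $x(E)=T$ and*

$$Z_x(j)\ =\ \bigl(Y(j)-(j-1)T\bigr)^+,\qquad0\le j\le n.\tag{5}$$

*Proof.* The first statement follows from Theorem 2.1 and $Y_x(n)=(n-1)x(E)$. For the second, the right-hand side of (5) is a nonnegative convex integer sequence that starts at $T$ and ends at $0$. Its successive decreases form a nonincreasing vector $x\in\mathbb Z^n_+$ with total $T$. Since $Y_x\ge Y\ge R$, Theorem 2.1 gives $x\in X$. ■

We say that $c$ is *sorted* if $0\le c_1\le\dots\le c_n$. In that case we write $w_0=c_1$ and $w_j=c_{j+1}-c_j$. Then

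$$cx\ =\ \sum_{j=0}^{n-1}w_j\,(x_{j+1}+\dots+x_n)\ \ge\ \sum_{j=0}^{n-1}w_jZ_x(j),\tag{6}$$

with equality when $x$ is nonincreasing. A *block* of $c$ is a maximal set of indices on which $c$ is constant.

**Lemma 2.3** *Let $cx\ge\gamma$ be valid for $C$, and let $F$ be the face it defines.*

*(a) If some point of $F$ is nonconstant on a block $B$, then every equation that holds on $F$ has equal coefficients on $B$.*

*(b) Suppose that $\gamma\neq0$, that $c$ has $q$ blocks, and that the hypothesis of (a) holds for every block with at least two elements. If $F$ contains $q$ points whose vectors of block sums are linearly independent, then $F$ is a facet.*

*Proof.* Permutations of $B$ preserve $F$. We can therefore place two unequal entries in any two positions of $B$ and exchange them, which proves (a). In (b), suppose $\alpha x=\alpha_0$ holds on $F$. Then $\alpha-(\alpha_0/\gamma)c$ is constant on blocks and vanishes at the $q$ given points, so it is zero. ■

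## 3 Integral demands.

In this section all $L^k$ and $D^k$ are integers. Set $T_0=\max\{D,\lceil R(n)/(n-1)\rceil\}$. For $2\le j\le n-1$, write $R(j)=(j-1)t_j+r_j$, with $t_j$ integral and $0\le r_j<j-1$.

**Theorem 3.1** *For integral data, $C$ is described by $x\ge0$, $x(E)\ge T_0$, the inequalities (4), and*

$$r_j\,x(S)+(r_j+1)\,x(E\setminus S)\ \ge\ r_j(t_j+1)\qquad\forall S\subset E,\ \ 2\le j=|S|\le n-1.\tag{7}$$

*Proof.* Let $\phi_j(T)=(R(j)-(j-1)T)^+$, and let $\bar\phi_j$ be the piecewise linear function that interpolates $\phi_j$ at the integers. Then $\bar\phi_1=L$, and for $2\le j\le n-1$,

$$\bar\phi_j(T)\ =\ \max\{\,0,\ R(j)-(j-1)T,\ r_j(t_j+1-T)\,\}.$$

The stated system is therefore equivalent to

$$x(E)\ge T_0,\qquad Z_x(j)\ge\bar\phi_j(x(E))\quad(1\le j\le n-1).$$

It is valid because $x(E)$ is an integer for $x\in X$.

Now let $x$ satisfy the system, and write $x(E)=T+\theta$ with $T$ integral and $0\le\theta<1$. Because the data are integral, $R$ is itself a majorant. Both $T$ and $T+1$ are admissible for it. The vector

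$$\bar x\ =\ (1-\theta)\,x(R,T)+\theta\,x(R,T+1)\ \in\ C$$

is nonincreasing, has the same total as $x$, and satisfies $Z_{\bar x}(j)=\bar\phi_j(x(E))\le Z_x(j)$.

Rado's theorem [11] states that if two vectors have the same total, and for each $j$ the $j$ largest entries of the first add up to at most those of the second, then the first is a convex combination of permutations of the second. Applied to $x$ and $\bar x$, it gives $x\in C$. ■

The inequalities (7) are mixed-integer roundings of (4) with respect to $x(E)$. For $K=1$ the theorem reduces to the description of $P_n(L,D)$ in [2]. Once $R$ is known, separation only requires sorting $x$.

**Proposition 3.2** *Suppose $r_j>0$. Inequality (7) defines a facet if and only if $t_j\ge T_0$, with one exception: it does not define a facet when $j\le n-2$, $R$ is affine on $\{j,\dots,n\}$, and $R(n)=(n-1)t_j$.*

*Proof.* Take $S=\{1,\dots,j\}$ and write $t=t_j$, $r=r_j$. A tight point of $X$ with total $T$ has $r(t+1-T)=x(E\setminus S)\ge\phi_j(T)$, so $T\in\{t,t+1\}$. If $t<T_0$, the face lies in the hyperplane $x(E)=t+1$ and is not a facet.

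Let $t\ge T_0$. The points $x(R,t)$ and $x(R,t+1)$ are tight, with independent block sums $(t-r,r)$ and $(t+1,0)$. The second point is nonconstant on $S$. Otherwise we would have $L=Z_x(1)=(j-1)(t+1)/j$, contradicting $jL\le R(j)<(j-1)(t+1)$. By Lemma 2.3 we have a facet unless $j\le n-2$ and $x(R,t)$ is constant on $E\setminus S$.

The sequence $h(i)=R(i)-(i-1)t$ is convex, with $h(j)=r>0$ and $h(n)\le0$. For $j\le n-2$, it follows that $h^+$ is affine on $\{j,\dots,n\}$ exactly in the exceptional case. In that case, a tight point with total $t$ has $Z_x\ge h$, with equality at $j$ and at $n$. By convexity $Z_x=h$ between them, so $x$ is constant on $E\setminus S$. A tight point with total $t+1$ vanishes on $E\setminus S$. Thus the face satisfies $x_{n-1}=x_n$. ■

**Example 3.3** Let $n=6$, $(L^1,D^1)=(1,4)$ and $(L^2,D^2)=(7,7)$. Then $R(1),\dots,R(6)$ are $8,18,29,40,51,62$. The aggregated polyhedron $P_6(8,11)$ has points with total $11$, whereas $T_0=13$. The inequality $x(S)+2x(E\setminus S)\ge15$ defines a facet of $C$ for every $S$ with $|S|=3$.

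## 4 Rational demands.

For rational data there need not be a least majorant, and the preceding proof breaks down. However, the minimal majorants stay near $R$. Call a majorant *close* if $Y(j)<R(j)+n$ for all $j$.

**Lemma 4.1** *Every majorant is pointwise at least as large as some close majorant.*

*Proof.* It suffices to show that a pointwise minimal majorant $Y$ is close. Suppose $Y(j)\ge R(j)+n$, so that $j\ge1$. Let $a<j$ be smallest such that $Y$ is affine on $\{a,\dots,j\}$. If $j<n$, let $b>j$ be largest such that $Y$ is affine on $\{j,\dots,b\}$. If $j=n$, put $b=n+1$.

On each of these affine stretches $Y-R$ is concave and nonnegative, and its value at $j$ is at least $n$. Hence $Y(i)-R(i)\ge1$ for $a<i<b$. Subtract $1$ from $Y(i)$ for all these $i$.

The only second differences that decrease are those at $a$ and $b$, when these indices lie in $\{1,\dots,n-1\}$. Each decreases by $1$, and each was a positive integer by the choice of $a$ and $b$. We obtain a smaller majorant, a contradiction. ■

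Let $I_0=\{0\}$, and for $j\ge1$ let $I_j$ be the set of integers in $[R(j),R(j)+n)$. Let $\mathcal T$ consist of $\lceil D\rceil$ and of all integers $T\ge D$ of the form $\lfloor v/(j-1)\rfloor$ or $\lceil v/(j-1)\rceil$, with $2\le j\le n$ and $v\in I_j$. Index $j$ contributes at most $n/(j-1)+3$ values, so $|\mathcal T|=O(n\log n)$.

**Lemma 4.2** *For sorted $c$, the minimum of $cx$ over $X$ is attained at a point $x(Y,T)$ with $Y$ close and $T\in\mathcal T$.*

*Proof.* Given $x\in X$, choose a close majorant $Y\le Y_x$. The total $T=x(E)$ is admissible for $Y$, and by (5) and (6) the point $x(Y,T)$ costs no more than $x$.

With $Y$ fixed, the cost $\sum_jw_j(Y(j)-(j-1)T)^+$ is a nonnegative, convex, piecewise linear function of $T>0$. Its breakpoints are among the numbers $Y(j)/(j-1)$, $j\ge2$. Its minimum over the admissible integers is thus attained at the least admissible integer, or at the floor or ceiling of a breakpoint. Any such admissible value belongs to $\mathcal T$. ■

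**Theorem 4.3** *For rational data, a linear function can be minimized over $C$ with $O(nK+n^5\log n)$ arithmetic and rounding operations on numbers of polynomial size. Further, $C$ is the projection of a polyhedron with $O(n^5\log n)$ variables and constraints, which can be constructed in polynomial time.*

*Proof.* A cost vector with a negative entry gives an unbounded problem, so we may assume $c$ is sorted. Build an acyclic graph with layers $1,\dots,n$. Layer $j$ has a node $(T,j,v',v)$ for each $T\in\mathcal T$, $v'\in I_{j-1}$ and $v\in I_j$. In layer $n$ we also require $v\le(n-1)T$. Join $(T,j,v',v)$ to $(T,j+1,v,v'')$ when $v''-v\ge v-v'$. Add a source before the first layer and a sink after the last.

There are $O(n^5\log n)$ arcs. The source-sink paths correspond to the pairs $(Y,T)$ with $Y$ close and $T\in\mathcal T$ admissible for $Y$.

Let $\xi$ be a unit flow from source to sink. For $j\ge1$, let $\bar z_j(\xi)$ be the average of $(v-(j-1)T)^+$ over layer $j$, weighted by the flow through each node. Let $\bar z_0(\xi)$ be the corresponding average of $T$ over the first layer. By Lemma 4.2,

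$$\min_{x\in C}cx\ =\ \min_\xi\ \sum_{j=0}^{n-1}w_j\bar z_j(\xi),\tag{8}$$

which is a shortest path problem.

For the second statement, let $C'$ be the set of $x$ for which some unit flow $\xi$ satisfies $Z_x(j)\ge\bar z_j(\xi)$ for $0\le j\le n-1$. Since

$$Z_x(j)\ =\ \max_\mu\Bigl\{(n-j)\mu-\sum_i(\mu-x_i)^+\Bigr\},$$

each of these conditions can be written with $O(n)$ further variables and linear constraints.

The polyhedron $C'$ is invariant under permutations and closed under increasing coordinates. It contains the point $x(Y,T)$ of every path. By (6) and (8), each sorted $c$ has the same minimum over $C'$ as over $C$. The two polyhedra therefore have the same support function, and $C'=C$. ■

It follows that separation over $C$ is a linear program of polynomial size. Given $x\in X$, the reservations $f$ are recovered from the flow in the proof of Theorem 2.1.

**Remark 4.4** It matters that the costs are on $x$ alone. Given a graph $(V,A)$, take $E=V\cup\{0\}$, with one commodity per edge and $L^k=D^k=1/|A|$. Capacity costs $1$ on $V$ and nothing on element $0$. Commodity $\{u,v\}$ reserves for free on $\{0,u,v\}$ and pays $|A|(|V|+1)$ per unit elsewhere.

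If $x_u=x_v=0$, surviving the failure of $0$ costs this commodity more than $|V|$. On the other hand, unit capacities on $0$ and on a vertex cover allow all reservations to be free. The optimum is thus the vertex cover number, and the problem with reservation costs is strongly NP-hard.

## 5 The number of coefficients in a facet.

Number the commodities so that $D^k/L^k$ is nonincreasing. For $0\le h\le K$ set

$$\beta_h=\sum_{k\le h}D^k,\qquad\sigma_h=\beta_h+\sum_{k>h}L^k.$$

For each $j$, the commodities with $(j-1)D^k\ge jL^k$ form an initial segment. Hence $R(j)=\max_h\{\sigma_hj-\beta_h\}$. Define

$$N_x(\sigma)\ =\ \sum_i(\sigma-y_i)^+\ =\ \max_j\{\sigma j-Y_x(j)\}.\tag{9}$$

By Theorem 2.1, a vector $x\in\mathbb Z^n_+$ belongs to $X$ if and only if

$$x(E)\ge D\qquad\text{and}\qquad N_x(\sigma_h)\le\beta_h\quad(0\le h\le K).\tag{10}$$

For integral $x$, the function $N_x$ takes integer values at the integers and is affine between consecutive integers. This is the source of the new inequalities.

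**Example 5.1** Let $n=9$, $(L^1,D^1)=(1,\frac52)$ and $(L^2,D^2)=(9,9)$. Then $\sigma_1=11\frac12$ and $\beta_1=\frac52$, so $N_x(11)+N_x(12)\le5$ on $X$. Add the inequalities $y_1\ge11-N_x(11)$ and $y_1+\dots+y_5\ge60-N_x(12)$. We obtain

$$4x_1+5(x_2+\dots+x_5)+6(x_6+\dots+x_9)\ \ge\ 66.$$

The points

$$(4,3,3,2,2,0,0,0,0),\quad(2,2,2,2,2,1,1,1,0),\quad(3,2,2,1,1,1,1,1,1)$$

satisfy (10) and are tight. Their block sums $(4,10,0)$, $(2,8,3)$ and $(3,6,4)$ are independent. By Lemma 2.3 we have a facet with three distinct coefficients.

### 5.1 An upper bound

**Theorem 5.2** *Every facet of $C$ has at most $2^{2K-1}$ distinct nonzero coefficients.*

*Proof.* For $1\le h\le K-1$ write $\sigma_h=a_h+\theta_h$, with $a_h$ integral and $0\le\theta_h<1$. For $z=(T,p_1,q_1,\dots,p_{K-1},q_{K-1})\in\mathbb R^{2K-1}$, let $Y_z(j)$ be the maximum of

$$\lceil L\rceil j,\qquad(j-1)T,\qquad a_hj-p_h,\qquad(a_h+1)j-q_h\qquad(1\le h\le K-1).$$

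The function $\zeta_j(z)=Y_z(j)-(j-1)T$ is nonnegative and convex in $z$. Let $\Omega$ be the convex set defined by

$$T\ge D,\qquad p_h,q_h\ge0,\qquad(1-\theta_h)p_h+\theta_hq_h\le\beta_h,\qquad\zeta_n(z)\le0.$$

If $z\in\Omega$ is integral, then $Y_z$ is a majorant and $T$ is admissible for it. The point $x=x(Y_z,T)$ has $Z_x=\zeta(z)$.

Conversely, for $x\in X$ define $z(x)$ by $T=x(E)$, $p_h=N_x(a_h)$ and $q_h=N_x(a_h+1)$. By (9), together with $y_i\ge\lceil L\rceil$ and $Z_x\ge0$, we have $\zeta(z(x))\le Z_x$. This and (10) show that $z(x)$ is an integral point of $\Omega$.

Let $cx\ge\gamma$ define a facet, with $c$ sorted. If $\gamma=0$ it is a nonnegativity condition, so assume $\gamma>0$. The set $W=\{j:w_j>0\}$ has one element for each distinct nonzero coefficient. Put $s(x)=(x_{j+1}+\dots+x_n)_{j\in W}$.

The tight points of $X$ span $\mathbb R^n$, so their images under $s$ generate a lattice $\Gamma$ of rank $|W|$. For a tight $x$,

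$$\gamma\ =\ \sum_{j\in W}w_js_j(x)\ \ge\ \sum_{j\in W}w_jZ_x(j)\ \ge\ \sum_{j\in W}w_j\zeta_j(z(x))\ \ge\ \gamma,$$

and therefore $s_j(x)=\zeta_j(z(x))$ for all $j\in W$.

Suppose $x$ and $x'$ are tight and $z(x)\equiv z(x')\pmod2$. The midpoint of $z(x)$ and $z(x')$ is an integral point of $\Omega$. By convexity it yields a point $x''\in X$ with $s(x'')\le\frac12(s(x)+s(x'))$. Validity forces equality, so $x''$ is tight and

$$s(x)-s(x')\ =\ 2\,(s(x'')-s(x'))\ \in\ 2\Gamma.$$

Thus $\Gamma/2\Gamma$, a vector space of dimension $|W|$ over the two-element field, is spanned by one element from each of at most $2^{2K-1}$ parity classes. ■

### 5.2 A lower bound

**Theorem 5.3** *For every $K\ge3$ there are rational data, with $n=8K\cdot4^K$, for which $C$ has a facet with at least $2^{K-2}$ distinct coefficients. These coefficients form an arithmetic progression.*

In the construction, each of $K-1$ constraints in (10) will carry one binary digit. We first describe the instance and a family of feasible points. We then find a valid inequality that is tight at all of these points, and finally pass to a facet.

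Set $m=K-1$ and

$$Q=2^m,\qquad P=2Q+1,\qquad H=16Q^2,\qquad n=(2m+2)H,\qquad\theta=\frac{Q}{P+Q}.$$

Let $\bar N_i=Hi(i+1)/2$, $D=\bar N_{2m+1}$ and $L=D-2m-1$. Put $(\sigma_0,\beta_0)=(L,0)$ and $(\sigma_K,\beta_K)=(D,D)$. For $1\le h\le m$ put

$$\sigma_h=L+2h-1+\theta,\qquad\beta_h=(1-\theta)\bar N_{2h-1}+\theta\bar N_{2h}.$$

Define $D^h=\beta_h-\beta_{h-1}$ and $L^h=D^h-(\sigma_h-\sigma_{h-1})$.

The points $(\sigma_h,\beta_h)$ lie on the convex piecewise linear curve through the points $(L+i,\bar N_i)$, whose slopes exceed $1$. Hence $0<L^h<D^h$, and the ratios $D^h/L^h$ are nonincreasing. By telescoping, these data have exactly the prescribed values of $L$, $D$, $\sigma_h$ and $\beta_h$.

For $\nu\in\mathbb Z^{2m}$, with the convention $\nu_0=\nu_{2m+1}=0$, write

$$s_h(\nu)=-P\nu_{2h-1}-Q\nu_{2h}\quad(1\le h\le m),$$

$$\kappa_i(\nu)=(i+1)H+\nu_{i+1}-\nu_i\quad(0\le i\le2m).$$

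Let $\mathcal N$ be the set of integral $\nu$ with all $s_h\ge0$. For $x\in X$ define $\nu_i(x)=N_x(L+i)-\bar N_i$. Then $\nu(x)\in\mathcal N$ by (10).

Since $P$ and $Q$ are coprime, the integral vectors with all $s_h=0$ are exactly the vectors $\nu^u$, $u\in\mathbb Z^m$, given by

$$\nu^u_{2h-1}=e_hQu_h,\qquad\nu^u_{2h}=-e_hPu_h,\qquad\text{where }e_h=(-1)^{m-h+1}.$$

Let $U$ be the set of $u$ such that $u_1$ and all the digits $\delta_h=u_{h+1}-2u_h$ belong to $\{0,1\}$. For $u\in U$ we have $0\le u_h<2^h$, so $|\nu^u_i|<3Q^2$. The numbers $\kappa_i=\kappa_i(\nu^u)$ therefore satisfy $|\kappa_i-(i+1)H|<H/2$. In particular, $0<\kappa_0<\dots<\kappa_{2m}<n$. Define

$$x^u_l\ =\ |\{i:\kappa_i\ge l\}|,\qquad1\le l\le n.$$

This vector is nonincreasing and has total $\sum_i\kappa_i=D$. Its surviving capacities are $y_l=L+|\{i:\kappa_i<l\}|$. It follows that

$$N_{x^u}(L+i)\ =\ \kappa_0+\dots+\kappa_{i-1}\ =\ \bar N_i+\nu^u_i,\qquad0\le i\le2m+1.$$

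By (10), $x^u\in X$, and $\nu(x^u)=\nu^u$.

Call $j_i=(i+\frac12)H$, for $1\le i\le2m$, a *marker*. For $1\le i\le2m-1$, let *zone* $i$ be the set of integers strictly between $j_i$ and $j_{i+1}$.

**Lemma 5.4** *Suppose that*

$$g(\nu)\ =\ A(\nu)+\sum_{i=1}^{2m-1}\ \sum_{j\,\in\,\text{zone }i}w_j\,(\kappa_i(\nu)-j)^+,\tag{11}$$

*with $A$ affine and $w_j\ge0$, is nonnegative on $\mathcal N$ and vanishes at $\nu^u$ for all $u\in U$. Then $C$ has a valid inequality $cx\ge\gamma$ that is tight at every $x^u$. The difference $c_{j+1}-c_j$ equals $w_j$ in the zones, is positive at the markers, and is zero elsewhere.*

*Proof.* Let $x\in X$, $\nu=\nu(x)$ and $\ell_i(j)=(L+i)j-\bar N_i-\nu_i$. By (9), $Y_x(j)\ge\ell_i(j)$. When $x=x^u$, equality holds for $\kappa_{i-1}\le j\le\kappa_i$. Since $\ell_i(j)-\ell_{i+1}(j)=\kappa_i-j$, we obtain

$$Y_x(j_i)\ \ge\ \text{const}-\nu_i,$$

$$Y_x(j)\ \ge\ \text{const}-\nu_{i+1}+(\kappa_i-j)^+\qquad(j\text{ in zone }i).$$

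Here the constants depend only on $j$, and equality holds at every $x^u$.

Adding a positive multiple of $\sum_hs_h$ to $g$ preserves the hypotheses and lowers every coefficient of $A$. If the multiple is large, there are weights $w_{j_i}>0$ such that

$$g(\nu)\ =\ \text{const}-\sum_iw_{j_i}\nu_i+\sum_i\sum_{j\,\in\,\text{zone }i}w_j\bigl((\kappa_i-j)^+-\nu_{i+1}\bigr).$$

Summing over the markers and the zones, we get for a suitable constant $\gamma$

$$\sum_jw_j(y_1+\dots+y_j)\ \ge\ \sum_jw_jY_x(j)\ \ge\ \gamma+g(\nu(x))\ \ge\ \gamma,$$

with equality at every $x^u$. The coefficient of $x_l$ on the left is $\sum_jjw_j-\sum_{j\ge l}w_j$, which gives the stated differences. ■

*Proof of Theorem 5.3.* Define the affine functions

$$v_h(\nu)=\frac{e_h(\nu_{2h-1}-\nu_{2h})}{P+Q}\quad(1\le h\le m),$$

$$d_h(\nu)=e_h(\nu_{2h}-\nu_{2h+1})-\frac Q2\quad(1\le h<m).$$

At $\nu^u$ they take the values $v_h=u_h$ and $d_h=Q(\delta_h-\frac12)-u_h$. If $u\in U$, then $0\le u_h<Q/2$ for $h<m$, so

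$$0<|d_h|<Q,\qquad|d_h|\ =\ \frac Q2+u_h-2u_h\delta_h.$$

Since $u_{h+1}^2=4u_h^2+4u_h\delta_h+\delta_h$ on $U$, it follows that

$$u_{h+1}^2-4u_h^2+2|d_h|\ =\ Q+2u_h+\delta_h.$$

Multiply by $4^{m-1-h}$, add over $h$, and use $u_1^2=u_1$. We find that $u_m^2+2\sum_h4^{m-1-h}|d_h|$ agrees on $U$ with an affine function of $u$.

The function

$$\Phi(v)\ =\ v+4\sum_{b=1}^{Q/2-1}\bigl(v-2b+\tfrac12\bigr)^+$$

equals $v^2$ at $v=0,1,\dots,Q-1$. Hence there is an affine function $A_0$ such that

$$g_0(\nu)\ =\ \Phi(v_m)+2\sum_{h=1}^{m-1}4^{m-1-h}|d_h|-A_0(\nu)$$

vanishes at $\nu^u$ for every $u\in U$.

To make this function nonnegative on $\mathcal N$ we add a penalty. Let

$$\pi(\nu)\ =\ \sum_hs_h+\operatorname{dist}(v_1,[0,1])+\sum_h(|d_h|-Q)^+.$$

This vanishes at $\nu^u$ for $u\in U$. Conversely, suppose $\nu\in\mathcal N$ and $\pi(\nu)=0$. Then $\nu=\nu^u$ for some integral $u$ with $u_1\in\{0,1\}$. If $0\le u_h<2^h\le Q/2$, the condition $|d_h|\le Q$ forces $\delta_h\in\{0,1\}$. By induction, $u\in U$. At every other point of $\mathcal N$ we have $\pi\ge1/(P+Q)$.

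The $2m$ affine functions $s_h$, $v_1$, $d_h$ determine $\nu$, so $\|\nu\|$ is bounded on $\mathcal N$ by a constant times $1+\pi(\nu)$. Consequently, the distance from $\nu\in\mathcal N$ to $\{\nu^u:u\in U\}$ is at most a constant times $\pi(\nu)$. As $g_0$ is Lipschitz, $g=g_0+\Lambda\pi$ is nonnegative on $\mathcal N$ for large $\Lambda>0$.

On integral vectors, $g$ has the form (11):

- The term involving $v_1$ has two breakpoints, both in zone $1$.
- The terms involving $d_h$ have three breakpoints in zone $2h$. For $h=m-1$ we have $d_{m-1}=j^*-\kappa_{2m-2}$, where $j^*=(2m-1)H-Q/2$. The breakpoints are then $j^*-Q$, $j^*$ and $j^*+Q$.
- Since $\kappa_{2m-1}=2mH+(P+Q)v_m$, the breakpoints of $\Phi$ occur at the half-integers $2mH+(P+Q)(2b-\frac12)$. For integral $\kappa$, a term $(\kappa-j-\frac12)^+$ is the average of $(\kappa-j)^+$ and $(\kappa-j-1)^+$. So we replace each such breakpoint by its two integer neighbors, which lie in zone $2m-1$.

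Let $cx\ge\gamma$ be the inequality given by Lemma 5.4, and let $F$ be its face. The blocks of $c$ are the intervals between consecutive markers and breakpoints, together with the two end intervals. Among them are

$$B^-=(j^*-Q,\ j^*],\qquad B^+=(j^*,\ j^*+Q],\qquad B^\infty=(j_{2m},\ n].$$

For $0\le b<Q/2$, there is also a block $B_b$ that contains both $2mH+2b(P+Q)$ and $2mH+(2b+1)(P+Q)$ strictly between its endpoints. These $Q/2$ blocks are distinct.

Fix $b$, and compare the two points $x^u$ with $u_{m-1}=b$. When $u_m$ goes from $2b$ to $2b+1$, exactly three of the numbers $\kappa_i$ change:

- $\kappa_{2m-2}$ falls from $j^*+Q/2+b$ to $j^*-Q/2+b$. This lowers by one $Q/2-b$ entries in $B^-$ and $Q/2+b$ entries in $B^+$.
- $\kappa_{2m-1}$ rises by $P+Q$. This raises by one $P+Q$ entries in $B_b$.
- $\kappa_{2m}$ falls by $P$. This lowers by one $P$ entries in $B^\infty$.

Each of the four blocks has some $\kappa_i$ strictly between its endpoints at one of these two points. That point is then nonconstant on the block.

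Let $\alpha x\ge\alpha_0$ define a facet containing $F$. By Lemma 2.3(a), $\alpha$ has constant values $\alpha^-$, $\alpha^+$, $\alpha^\infty$ and $\alpha^{(b)}$ on these blocks. Both points are tight, so

$$(P+Q)\,\alpha^{(b)}\ =\ \Bigl(\frac Q2-b\Bigr)\alpha^-+\Bigl(\frac Q2+b\Bigr)\alpha^++P\alpha^\infty.\tag{12}$$

Finally, $c$ is a nonnegative combination of the normals of the facets containing $F$, and $c$ is larger on $B^+$ than on $B^-$. Some such facet therefore has $\alpha^+>\alpha^-$. By (12), its coefficients $\alpha^{(b)}$ form a strictly increasing arithmetic progression with $Q/2=2^{K-2}$ terms. ■

### 5.3 Open questions

Theorems 5.2 and 5.3 show that the largest number of distinct coefficients grows exponentially in $K$, but they only place the growth rate between $2$ and $4$. For $K=2$, the largest number of distinct nonzero coefficients lies between three and eight. We do not know the exact values.

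All of our descriptions concern the capacity variables. By Remark 4.4, optimization over the full polyhedron in $(x,f)$ is NP-hard when $K$ is part of the input. We have not determined its complexity for fixed $K$.
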